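# Stochastic Adaptive Control for Systems with Superlinear Activations: Critical Growth for Stability and Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the activation in $x_{t+1}=f(Ax_t+Bu_t)+w_{t+1}$ may grow before adaptive control becomes impossible. We assume that $B$ is invertible, the parameters lie in a known compact set, and $f$ acts componentwise with slopes of order $(1+|z|)^{b_j-1}$. The noise entries are i.i.d. and centered, with a bounded density and more than two moments. When $B$ is known and the unknown entries of $A$ form an arbitrary directed graph, almost sure stabilization, tracking and consistent estimation are possible if and only if an explicit spectral radius is below one. When both matrices are unknown and all $b_j=b$, the transition is at $b=3+2\sqrt2$ in dimension one, and at $b=1+(1+o(1))(\ln n)/n$ in high dimension $n$. The controller reaching the latter limit deliberately uses only a small fraction of the input directions. For a power activation and worst-case bounded disturbances, every one-step-ahead certainty-equivalence regulator whose estimates fit the data already fails at asymptotically half of this margin.

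**Keywords:** Stochastic nonlinear systems, adaptive control, feedback capability, nonlinear parameterization.

## 1 Introduction

We study the limits of adaptive feedback for the system
$$x_{t+1}=f(Ax_t+Bu_t)+w_{t+1},\qquad t\ge0,\tag{1}$$
with state $x_t\in\mathbb R^n$, input $u_t$, noise $w_t$, a known activation $f$, and uncertain matrices $A$ and $B$. Zhang, Wahlberg and Zhang (2026), motivated by recurrent networks and opinion dynamics, proved stability and tracking for (1) using weighted least squares and certainty equivalence. Their assumptions force $f$ to be bounded or globally Lipschitz. This leaves open which activations can be handled at all.

A superlinear activation has two opposite effects. It amplifies every error in cancelling $Ax_t$. It also turns a large state into an accurate measurement of $Ax_t+Bu_t$, because inverting $f$ shrinks the noise. Since the input sits inside $f$, the controller chooses this accuracy at each node and pays for it with the size of the next state. We find where the two effects balance.

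### 1.1 Related literature

For the scalar plant $y_{t+1}=\theta y_t^b+u_t+w_{t+1}$, Guo (1997) found the critical exponent $b=4$. Xie and Guo (1999) and Li and Lam (2013) obtained a polynomial criterion for several coefficients, and Li and Xie (2006) treated bounded disturbances. An unknown input gain lowers the exponent from 4 to 3 (Li and Guo, 2010).

The closest work is Liu (2026b), which gives the exact criterion for scalar power models with several coefficients, an unknown gain and Gaussian noise. Appendix C.1 adapts its method: pulses whose exponents have slowly decreasing ratios, interpolation with a dominant determinant term, and a frozen final estimate.

All these plants are linear in their parameters. For nonlinear parameterizations, Li and Chen (2014) treat one parameter, and the necessary and sufficient conditions of Li and Guo (2011) do not coincide for several. Liu (2026a) solves a scalar problem with an unknown coefficient and exponent under bounded disturbances. H. Li (2026) covers general parameterizations whose model differences grow linearly. We know of no exact criterion for (1) with superlinear $f$.

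### 1.2 Main contributions

We consider fully actuated systems with componentwise activations of polynomial growth, under the assumptions of Section 2.

- For known $B$, we give a necessary and sufficient condition for adaptive stabilization and tracking. It covers every dimension, every pattern of unknown weights, different exponents at different nodes, and the critical case.
- For unknown $A$ and $B$ and a common exponent, we locate the transition exactly for $n=1$ and to first order as $n\to\infty$.
- Under worst-case bounded disturbances, we show that one-step-ahead regulators do not attain the capability of feedback in high dimension. A multistep law using about $n/\ln n$ input directions asymptotically tolerates at least twice the excess growth $b-1$.

Section 2 states the problem. Section 3 gives the impossibility results, Section 4 the controller, and Section 5 explicit criteria. The proofs are in the appendices.

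**Notations.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $\rho(\cdot)$ is the spectral radius, and $\mathbf 1$ is the vector of ones. Vector inequalities are componentwise. The constant $C$ may change from line to line.

## 2 Preliminaries and Problem Formulation

Write $\theta=[A,B]\in\mathbb R^{n\times2n}$, $\phi_t=(x_t;u_t)$ and $z_t=\theta\phi_t$.

**Assumption 1.** $f(z)=(f_1(z_1),\dots,f_n(z_n))$, and there are $L\ge1$ and $b_j\ge1$ such that, for all real $z\ne z'$,
$$L^{-1}(1+|z|+|z'|)^{b_j-1}\le\frac{f_j(z)-f_j(z')}{z-z'}\le L(1+|z|+|z'|)^{b_j-1}.$$

Examples are the leaky ReLU, $z+z|z|$ and $z+z^3$, with exponents 1, 2 and 3. Put $\beta_j=1-1/b_j$, $b=\max_jb_j$ and $\beta=1-1/b$. Then $1+|f_j(z)|$ is comparable to $(1+|z|)^{b_j}$, and
$$|f_j^{-1}(y)-f_j^{-1}(y')|\le C(1+|y|)^{-\beta_j}|y-y'|.\tag{2}$$

**Assumption 2.** $\theta$ lies in a known compact set $\Theta$ on which $B$ is invertible. One of two cases holds.

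- *Case K (known $B$).* Only the entries $A_{ji}$ with $i\in\mathcal N_j$ vary over $\Theta$, and $\Theta$ has nonempty interior in these coordinates. Put $d_j=|\mathcal N_j|$.
- *Case U (unknown $B$).* $\Theta$ has nonempty interior in $\mathbb R^{n\times2n}$, and all $b_j$ equal $b$.

The next assumption is used for control, and the one after it for impossibility.

**Assumption 3.** $\{w_t,\mathcal F_t\}$ is a martingale difference sequence. For some $\gamma>2$ and $\sigma>0$, almost surely, $\sup_t\mathbb E[\|w_{t+1}\|^\gamma\mid\mathcal F_t]<\infty$ and $\mathbb E[w_{t+1}w_{t+1}^\top\mid\mathcal F_t]\succeq\sigma I$.

**Assumption 4.** The entries $w_{j,t}$ are i.i.d. and integrable, with a bounded density $p$.

A *feedback law* is a causal Borel function of the observed states and of an independent random seed. Fix a bounded deterministic sequence $r_t\in\mathbb R^n$. If $\theta$ were known, the input $u_t^*=B^{-1}(r_t-Ax_t^*)$ would produce $x^*_{t+1}=f(r_t)+w_{t+1}$.

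**Problem 1.** Find a feedback law and estimates $\hat\theta_t$ that achieve the following almost surely, for every $\theta\in\Theta$ and every $x_0$.

- Stabilization: $\sum_{\tau\le t}\|x_\tau\|^2=O(t)$.
- Tracking: $J_t:=t^{-1}\sum_{\tau=1}^t(\|x_\tau-x^*_\tau\|^2+\|u_\tau-u^*_\tau\|^2)\to0$.
- Consistency: $\hat\theta_t\to\theta$.

## 3 Limits of Feedback

### 3.1 Critical quantities

In Case K, let $\pi$ specify an ordering $\pi_j(1),\dots,\pi_j(d_j)$ of each $\mathcal N_j$. Define the $n\times n$ matrix $M_\pi(s)$ by
$$M_\pi(s)_{j,\pi_j(l)}=\frac{b_j(1-s)s^l}{1+(b_j-1)s^{d_j}},\qquad 1\le l\le d_j,$$
with all other entries zero. Set
$$\varrho=\max_\pi\max_{0\le s\le1}\rho(M_\pi(s)).\tag{3}$$
Here $1/s$ represents the factor by which $\ln\|x_t\|$ grows in one step. We also need three exponents:
$$\frac1{b_{\rm K}(d)}=\max_{0\le s<1}\Big(s-\frac{s^d}{1-s^d}\Big),\qquad \frac1{b_{\rm O}(n)}=\max_{0\le s<1}\Big(s-\frac{s^{2n}}{1-s^n}\Big),$$
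$$\ln b_{\rm C}(n)=\max_{1\le m\le n}\frac{(m+1)\ln(m+1)-m\ln m}{(\lceil n/m\rceil+1)(m+1)-1}.$$
In particular, $b_{\rm K}(1)=\infty$ and $b_{\rm O}(1)=3+2\sqrt2$.

If all $d_j=d\ge1$ and all $b_j=b$, every row of $M_\pi(s)$ sums to $bs(1-s^d)/(1+(b-1)s^d)$. In that case
$$\varrho<1\iff b<b_{\rm K}(d).\tag{4}$$

### 3.2 Impossibility results

**Theorem 1.** Let Assumptions 1, 2 and 4 hold, together with one of the following:

1. Case K and $\varrho\ge1$;
2. Case U, $n\ge2$ and $b\ge b_{\rm K}(n)$;
3. Case U, $n=1$ and $b\ge3+2\sqrt2$.

Then there is $s\in(0,1)$, and for every $\epsilon>0$ there is $a>0$, with the following property. For every feedback law and every $x_0$ with $\min_j|x_{j,0}|\ge e^a$, some $\theta\in\Theta$ satisfies
$$\mathbb P_\theta\Big\{\sum_ts^t\ln(1+\|x_t\|)=\infty\Big\}\ge1-\epsilon.$$

On this event the state grows doubly exponentially along a subsequence. The proof is in Appendix A.

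The second result concerns deterministic disturbances with $|w_{j,t}|\le1$. Call a deterministic law *one-step-ahead* if there is a constant $\bar r$ such that, on every such trajectory and at every time $t$, some $\hat\theta_t\in\Theta$ satisfies
$$\sum_{\tau<t}\|x_{\tau+1}-f(\hat\theta_t\phi_\tau)\|^2\le nt,\qquad\|\hat\theta_t\phi_t\|\le\bar r.\tag{5}$$
This includes $u_t=\hat B_t^{-1}(r_t-\hat A_tx_t)$ with nonlinear least-squares or set-membership estimates, and with any bounded probing signal added.

**Theorem 2.** In Case U, let $f_j(z)=z\max\{1,|z|\}^{b-1}$ with $b_{\rm O}(n)\le b\le5/4$. For every one-step-ahead law there are $\theta\in\Theta$, $x_0$ and disturbances $|w_{j,t}|\le1$ for which the state is unbounded.

The proof is in Appendix B.

## 4 Nonlinear Adaptive Control

### 4.1 Recovery from large states

The main task is to bring an arbitrarily large state back to the noise level in a fixed number of steps.

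**Definition 1.** A *reset* consists of constants $H$ and $L_0$ and, for each $W\ge1$, a feedback law on $0\le t<H$ with the following property. For all $\theta\in\Theta$, all $x_0$ and all disturbances $\|w_t\|\le W$,
$$\|z_{H-1}\|\le1,\qquad\|\phi_t\|\le(2+W+\|x_0\|)^{L_0}\quad(t<H).$$

**Theorem 3.** Under Assumptions 1 and 2, a reset exists in Case K if $\varrho<1$, and in Case U if $b<\max\{b_{\rm O}(n),b_{\rm C}(n)\}$.

Appendix C gives the constructions. The one reaching $b_{\rm C}(n)$ fixes a state feedback and varies only $m$ input directions. Each row then has $n+m$ unknown coefficients instead of $2n$, at the price of needing about $n/m$ steps to cancel the state.

**Remark 1.** Repeating a reset with $W=\sqrt n$ keeps the state bounded for all disturbances $|w_{j,t}|\le1$. Appendix E shows that
$$b_{\rm O}(n)\le1+\frac{\ln n+O(1)}{2n},\qquad b_{\rm C}(n)\ge1+\frac{\ln n-\ln\ln n-O(1)}n.\tag{6}$$
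For all large $n$, Theorem 2 therefore gives systems that feedback can stabilize against bounded disturbances, although no one-step-ahead law can.

### 4.2 Adaptive stabilization and tracking

Between resets we use certainty equivalence with attenuating excitation, as in Chen and Guo (1991) and Zhang et al. (2026). The estimator is a regularized quasi-likelihood estimator (Chen, Hu and Ying, 1999).

**Algorithm 1.** Choose $0<\alpha<1/2-1/\gamma$ and $1/\gamma<\kappa<1/2-\alpha$. Let $\epsilon_t$ be bounded i.i.d. vectors with mean zero and covariance $I$, independent of $\mathcal F_\infty$. Set $u_0=0$.

*Estimation.* Let $V_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top$, and let $\bar\theta_t$ solve
$$\bar\theta_t+\sum_{\tau<t}\big(f(\bar\theta_t\phi_\tau)-x_{\tau+1}\big)\phi_\tau^\top=0.\tag{7}$$
The left side is the gradient of a strongly convex function, so there is exactly one solution. Let $\hat\theta_t=[\hat A_t,\hat B_t]$ minimize $\|(\vartheta-\bar\theta_t)V_t^{1/2}\|$ over $\vartheta\in\Theta$, with ties broken lexicographically.

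*Control.* Suppose no reset is running at time $t\ge1$. If $\|x_t\|>t^\kappa$, start a reset with $W=t$. Otherwise take the *regular step*
$$u_t=\hat B_t^{-1}(r_t-\hat A_tx_t)+t^{-\alpha}\epsilon_t.$$

**Theorem 4.** Let Assumptions 1–3 hold, and suppose a reset exists. Then Algorithm 1 solves Problem 1. Almost surely it uses finitely many resets, and
$$\|\hat\theta_t-\theta\|^2=O(t^{2\alpha-1}\ln t),\qquad J_t=O(t^{-2\alpha}+t^{2\alpha-1}\ln t).$$

The proof is in Appendix D. Combining Theorems 1, 3 and 4 gives the main result.

**Corollary 1.** Let Assumptions 1–4 hold.

1. In Case K, Problem 1 is solvable if and only if $\varrho<1$.
2. In Case U with $n=1$, it is solvable if and only if $b<3+2\sqrt2$.
3. In Case U with $n$ large, it is solvable if $b\le1+(\ln n-\ln\ln n-C)/n$, and unsolvable if $b\ge1+(\ln n+C)/n$. Here $C$ is an absolute constant.

In each unsolvable case, stabilization alone is impossible.

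## 5 Explicit Criteria for Networks

The following examples are in Case K.

**Example 1 (equal degrees).** Suppose every node has exponent $b$ and $d$ unknown incoming weights. By (4), the threshold depends on neither the size nor the topology of the network.

| $d$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $b_{\rm K}(d)$ | $\infty$ | 4.73 | 2.80 | 2.21 | 1.92 |

Thus the activation $z+z^3$ can be handled exactly when $d\le2$, and $z+z|z|$ exactly when $d\le4$.

**Example 2 (mixed activations).** If all of $A$ is unknown and $b_1\ge\dots\ge b_n$, then
$$\varrho=\max_{0\le s\le1}(1-s)\sum_{l=1}^n\frac{b_ls^l}{1+(b_l-1)s^n}.$$
Indeed, the vector $v_j=b_j/(1+(b_j-1)s^n)$ is an eigenvector for the decreasing ordering, and this ordering maximizes $M_\pi(s)v$.

**Example 3 (one uncertain node).** Suppose node 1 has $d$ unknown weights, including its self-weight, and all other rows are known. Then $\varrho=\max_s b_1s(1-s)/(1+(b_1-1)s^d)$. The critical exponent is infinite for $d=1$, equals $4+2\sqrt3$ for $d=2$, and decreases to Guo's value 4 as $d\to\infty$.

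## 6 Conclusions

For fully actuated systems (1) with componentwise activations of polynomial growth, we characterized the capability of adaptive feedback when $B$ is known. For unknown $B$, we determined it exactly in dimension one and to first order in high dimension. The exact threshold for unknown $B$ and fixed $n\ge2$ remains open, as does the underactuated case. The resets can have very large transients and are intended as existence results.

## Appendix A. Proof of Theorem 1

The following lemma is proved in Appendix E.

**Lemma 1.** Let $F_0=I,F_1,F_2,\dots$ be a bounded sequence of square matrices. Suppose $\lambda\sum_kF_ks^k\le0$ for some $s\in(0,1)$ and some strictly positive row vector $\lambda$. For every $C_0>0$, the following holds for all large $a$. If nonnegative vectors $y_1,y_2,\dots$ satisfy, for all $T\ge1$,
$$\sum_{k<T}F_ky_{T-k}\ge(a1_{\{T=1\}}-E_T)\mathbf 1,\qquad E_T=C_0T^2\Big(1+\ln\big(1+\max_{t\le T}\|y_t\|\big)\Big),$$
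then $\sum_ts^t\|y_t\|=\infty$.

Below, $E_T$ denotes any error of this form. Constants may depend on $\epsilon$, but not on the law or on $x_0$.

As in Guo (1997) and Xie and Guo (1999), we randomize the parameter. Draw the unknown entries uniformly from a cube in $\Theta$. It suffices to prove the probability bound under this mixture. By conditioning on the seed, we may take the law to be deterministic.

The posterior is not Gaussian, so we work with marginal likelihoods. Let $\mu_j$ be the prior of row $j$, let $\bar p=\sup p$, and define
$$S_{j,t}=-\ln\int\prod_{\tau<t}\frac{p(x_{j,\tau+1}-f_j(\vartheta\phi_\tau))}{\bar p}\,\mu_j(d\vartheta),\qquad g_{j,t}=S_{j,t}-S_{j,t-1}\ge0.$$
The density of $(x_1,\dots,x_t)$ is $\prod_j\bar p^{\,t}e^{-S_{j,t}}$. Hence the coordinates of $x_t$ are conditionally independent given the earlier states. Their conditional densities satisfy $q_{j,t}(x_{j,t})=\bar pe^{-g_{j,t}}$.

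**Step 1: a lower bound on $S$.** Let $X$ be a $k\times k$ submatrix of $[\phi_{T-1},\dots,\phi_{T-k}]$ whose rows correspond to unknown entries in row $j$ of $\theta$. We claim that
$$S_{j,T}\ge\ln|\det X|+\beta_j\sum_{l=0}^{k-1}\ln(1+|x_{j,T-l}|)-C.\tag{A.1}$$
Bound all but the last $k$ likelihood factors by one. Change variables from the $k$ selected entries of $\vartheta$ to the numbers $\vartheta\phi_{T-l}$; the Jacobian is $|\det X|$. By (2) and the inequality $1+|y|\le(1+|y-w|)(1+|w|)$, each resulting integral satisfies
$$\int p(y-f_j(z))\,dz\le C\int p(w)(1+|y-w|)^{-\beta_j}dw\le C(1+|y|)^{-\beta_j}.$$
This proves (A.1).

**Step 2: a large increment makes the state unpredictable.** Let $c$ be a function of the earlier states and of the coordinates of $x_t$ other than $j$. The function $\nu(r)=[4|r|(1+|\ln|r||)^2]^{-1}$ is a probability density. The usual likelihood-ratio bound gives
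$$\mathbb P\{q_{j,t}(x_{j,t})<\epsilon'\nu(x_{j,t}-c)\}\le\epsilon'.$$
We use at most $n^2+n$ pairs $(j,c)$ at each time, including every pair with $c=0$. Take $\epsilon'=\epsilon/(Ct^2)$. With probability at least $1-\epsilon/2$, all these pairs satisfy
$$g_{j,t}\le Y+2\ln(1+|Y|)+Ct,\qquad Y=\ln|x_{j,t}-c|.\tag{A.2}$$
It follows that
$$\ln|x_{j,t}-c|\ge\bar g_{j,t}-Ct,\qquad\bar g:=\max\{0,\,g-2\ln(1+g)\}.\tag{A.3}$$
To check this, treat $Y\ge g$, $0\le Y<g$ and $Y<0$ separately. In the last case use $2\ln(1+|Y|)\le|Y|/2+2$.

**Step 3: parts 1 and 2.** Choose $\pi$ and $s\in(0,1)$ with $\rho(M_\pi(s))\ge1$. Fix $j$ with $d_j\ge1$, and let $k=\min\{d_j,T\}$. For $1\le l\le k$, let $D_l$ be the determinant with rows $\pi_j(l),\dots,\pi_j(k)$ and columns $x_{T-l},\dots,x_{T-k}$. Put $D_{k+1}=1$.

Expansion along the first column gives
$$D_l=D_{l+1}(x_{\pi_j(l),T-l}-c),$$
where $c$ is as in Step 2. By induction these determinants are almost surely nonzero. If $l=T$, the factor is a coordinate of $x_0$, of modulus at least $e^a$.

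Apply (A.3) to the other factors and insert the result in (A.1). With $\bar g_{i,t}=0$ for $t\le0$, we get
$$\sum_{t=1}^Tg_{j,t}\ge\sum_{l=1}^{d_j}\bar g_{\pi_j(l),T-l}+\beta_j\sum_{l=0}^{d_j-1}\bar g_{j,T-l}+a1_{\{T=1\}}-CT.\tag{A.4}$$

Choose an irreducible principal submatrix $M_J$ of $M_\pi(s)$ with spectral radius at least one, and put $y_t=(g_{j,t})_{j\in J}$. In (A.4), discard the nonnegative terms from nodes outside $J$. Replace $\bar g$ by $g$ at a cost of $E_T$, and multiply row $j$ by $b_j$. This gives the inequality of Lemma 1, with $F_0=I$ and
$$\sum_kF_ks^k=D(I-M_J),\qquad D=\operatorname{diag}\frac{1+(b_j-1)s^{d_j}}{1-s}.$$
Take $\lambda$ so that $\lambda D$ is the left Perron vector of $M_J$. Lemma 1 gives $\sum s^t\|y_t\|=\infty$. Now (A.3) with $c=0$ and $\bar g\ge g/2-2$ proves part 1. Part 2 follows by fixing $B$ and using (4).

**Step 4: part 3.** Put $y_t=\ln(1+|x_t|)$ for $t\ge1$. By (A.2), $S_T\le\sum_{t=1}^Ty_t+E_T$. With probability at least $1-\epsilon/2$, we also have $|w_t|\le Ct^2$ for all $t$. On this event, $|b\ln(1+|z_{t-1}|)-y_t|\le Ct$.

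Inequality (A.1) with $k=T=1$ gives
$$y_1/b\ge\ln|x_0|-E_1.\tag{A.5}$$
We claim that for $T\ge2$,
$$y_T/b+\sum_{t=1}^{T-2}y_t\ge y_{T-1}-E_T.\tag{A.6}$$
If $|x_{T-1}|<1$ or $|z_{T-2}|<1$, then $y_{T-1}\le CT$ and the claim holds. Otherwise $\ln|x_{T-1}z_{T-2}|\ge(1+1/b)y_{T-1}-CT$, and there are two cases.

If $|x_{T-2}z_{T-1}|\ge\frac12|x_{T-1}z_{T-2}|$, then
$$y_T/b+\ln|x_{T-2}|\ge(1+1/b)y_{T-1}-CT.$$
This gives (A.6), using (A.5) when $T=2$.

In the opposite case, use $B\det[\phi_{T-2},\phi_{T-1}]=x_{T-2}z_{T-1}-x_{T-1}z_{T-2}$. Inequality (A.1) with $k=2$ gives $S_T\ge2y_{T-1}+\beta y_T-CT$, which again implies (A.6).

After multiplication by $b$, the coefficients in (A.5)–(A.6) have generating function $1-bs+bs^2/(1-s)$. This is nonpositive at $s=1-1/\sqrt2$ when $b\ge3+2\sqrt2$. Lemma 1 completes the proof. ∎

## Appendix B. Proof of Theorem 2

We build the trajectory together with a convergent sequence of parameters, a device also used by Liu (2026a). Constants in Steps 1 and 2 do not depend on $x_0$ or on the small number $c>0$ below.

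**Step 1: construction.** Let $\theta_0$ be an interior point of $\Theta$, let $x_0=e^a\mathbf 1$, and put $\varepsilon_t=c/(t+1)^2$. Let $\eta_t$ be i.i.d. and uniform on $[-1,1]^n$. Starting from $Q_0=I$, let the law choose $u_t$ and define
$$\sigma_t=\max\{1,(\phi_t^\top Q_t^{-1}\phi_t)^{1/2}\},\qquad\omega_t=\sigma_t^{b-1},\qquad Q_{t+1}=Q_t+\omega_t^2\phi_t\phi_t^\top,$$
$$\theta_{t+1}=\theta_t+\frac{\varepsilon_t}{\sigma_t}\eta_t\phi_t^\top Q_t^{-1},\qquad z'_t=\theta_t\phi_t+\varepsilon_t\sigma_t\eta_t,\qquad x_{j,t+1}=z'_{j,t}|z'_{j,t}|^{b-1}.$$
Since $\|(\theta_{t+1}-\theta_t)Q_t^{1/2}\|\le\sqrt n\,\varepsilon_t$, the parameters stay in $\Theta$ for small $c$ and converge to some $\theta_\infty$.

We have $\phi_t^\top Q_\tau^{-1}\phi_t\le\omega_t^{-2}$ for $\tau>t$. Also, $\theta_{t+1}\phi_t-z'_t$ vanishes if $\sigma_t>1$, and has norm at most $\sqrt n\,\varepsilon_t$ otherwise. Therefore
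$$\|\theta_T\phi_t-z'_t\|\le\frac{Cc}{(t+1)\omega_t}\qquad(t<T\le\infty).\tag{B.1}$$
Except with probability $Cc$,
$$|z'_{j,t}|\ge\varepsilon_t^2\sigma_t\quad\text{for all }j,t.\tag{B.2}$$

Suppose (B.2) holds before time $t$. We show by induction that, with $\Gamma_t=C((t+1)/\varepsilon_t)^{1/2}$,
$$\|z'_t\|\le\Gamma_t\sigma_t,\qquad\|x_{t+1}-f(\theta_T\phi_t)\|_\infty\le1\quad(t<T\le\infty).\tag{B.3}$$
By the induction hypothesis, the history is admissible for $\theta_t$, so (5) applies. Note that $\|x_{\tau+1}-f(z'_\tau)\|_\infty\le1/4$. Assumption 1, (B.2) and $b\le5/4$ then give
$$\sum_{\tau<t}\omega_\tau^2\|\hat\theta_t\phi_\tau-z'_\tau\|^2\le Ct/\varepsilon_t.$$
With (B.1), this yields $\|(\hat\theta_t-\theta_t)Q_t^{1/2}\|^2\le C(t+1)/\varepsilon_t$. Since $\|\hat\theta_t\phi_t\|\le\bar r$, the first bound in (B.3) follows. The second holds for small $c$ because
$$\|f(z'_t)-f(\theta_T\phi_t)\|\le C\Gamma_t^{1/4}c/(t+1)\le Cc^{7/8}.$$
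Thus, on (B.2), the states form an admissible trajectory for $\theta_\infty$.

**Step 2: no cancellation.** The Turán–Nazarov inequality (Nazarov, 1994) states that a sum $P(u)=\sum_{i=1}^4c_ie^{\lambda_iu}$ with real exponents satisfies
$$\sup_I|P|\le e^{|I|\max|\lambda_i|}(C|I|/|E|)^3\sup_E|P|$$
for every interval $I$ and every $E\subset I$ of positive measure. Apply it, with $u=\ln|z|$, on dyadic intervals to
$$P(z)=c_1+c_2z+c_3z|z|^{b-1}+c_4|z|^{b+1}.\tag{B.4}$$
The four powers are linearly independent. By scaling, the set of $z\in[-Z,Z]$ where $|P(z)|$ is below $\epsilon^3$ times the largest modulus of its terms has measure at most $C\epsilon Z$.

Let $k=\min\{T,2n\}$. Let $D_T$ be the leading $k\times k$ minor of the matrix with columns $(x_{T-l};z'_{T-l})$, $l=1,\dots,k$. Order the scalars $z'_{j,t}$ by $t$ and then by $j$. As a function of the last scalar, $D_T$ has the form (B.4). Pass to the coefficient that contains the diagonal term of the determinant, and repeat with the preceding scalar.

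At each stage the coefficients depend only on earlier scalars. If (B.2) held before time $t$, the current scalar is conditionally uniform on an interval of length $2\varepsilon_t\sigma_t$ inside $[-\Gamma_t\sigma_t,\Gamma_t\sigma_t]$. Take $\epsilon=\varepsilon_T^2/\Gamma_T$. Each $T$ involves a bounded number of stages, so the total failure probability is at most $Cc$.

Fix $c$ small. Some realization then satisfies (B.2) and, for every $T$, has $|D_T|$ at least $e^{-C'T}$ times the modulus of its diagonal term. Here $C'$ is independent of $x_0$.

**Step 3: growth.** Put $y_{t+1}=b\ln\sigma_t$, and $y_t=0$ for $t\le0$. By (B.1), $\omega_t(x_t;z'_t)$ is a fixed bounded linear image of $\omega_t\phi_t$ plus a bounded vector. Multilinearity and the Cauchy–Binet formula give
$$|D_T|\prod_{l=1}^k\omega_{T-l}\le C(\det Q_T)^{1/2}\le\exp\Big(\sum_{t\le T}y_t+CT\Big).$$
Bounding the diagonal term by (B.2), we obtain
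$$\sum_{t\le T}y_t\ge\sum_{l=1}^ny_{T-l}+\frac1b\sum_{l=n}^{2n-1}y_{T-l}+\beta\sum_{l=0}^{2n-1}y_{T-l}+a1_{\{T=1\}}-CT.$$
After multiplication by $b$, the generating function of the coefficients is
$$\frac{b(1-s^n)}{1-s}\Big(\frac1b-s+\frac{s^{2n}}{1-s^n}\Big).$$
Since $b\ge b_{\rm O}(n)$, this is nonpositive for some $s\in(0,1)$. For large $a$, Lemma 1 and (B.2) show that the state is unbounded. ∎

## Appendix C. Proof of Theorem 3

Put $R=(2+W+\|x_0\|)^N$. Write $X\lesssim R^a$ if $\|X\|\le R^{a+o(1)}$, and $X\approx R^a$ if $|X|=R^{a+o(1)}$. Here $o(1)\to0$ as $N\to\infty$, uniformly in $W$, $x_0$, $\theta$ and the admissible disturbances. In particular, constants, $W$, $x_0$ and $\ln R$ are all $\lesssim R^0$.

The number of steps and all exponents are fixed before $N$, so one large $N$ makes every comparison valid. All $x_t$ and $z_t$, and hence all inputs, will be bounded by fixed powers of $R$. Whenever a prescription is undefined, the input is zero.

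The controller measures $z_t$ by $\zeta_t=f^{-1}(x_{t+1})$. By (2),
$$|\zeta_{j,t}-z_{j,t}|\le CW(1+|x_{j,t+1}|)^{-\beta_j}.\tag{C.1}$$

**Lemma 2.** Suppose $x\lesssim R^\xi$ and $\hat\theta-\theta\lesssim R^{-\ell}$, with $\xi\ge0$ and $\ell>\beta\xi$. Then the fixed law $u=-\hat B^{-1}\hat Ax$ gives $\|z\|\le1$ after a number of steps determined by $\xi$, $\ell$ and $b$.

**Proof.** We have $z=(\theta-\hat\theta)\phi\lesssim R^{\xi-\ell}$. If $\xi<\ell$, we are done. Otherwise the exponent of the next state is at most $b(\xi-\ell)=\xi-b(\ell-\beta\xi)$. This decrement is positive and does not shrink as $\xi$ decreases. ∎

**Lemma 3.** In Case U there is $\delta\in(0,1]$ such that $3n$ steps produce an estimate with $\hat\theta-\theta\lesssim R^{-\delta}$, while the state remains $\lesssim R$.

**Proof.** At each step let $U=R^\delta(W+\|x\|)$, where $x$ is the current state. For each $i$, apply $u=Ue_i$. Then $\zeta/U=Be_i+O(R^{-\delta})$, which defines $\hat B$.

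Next, for each $i$, apply $u=U\hat B^{-1}e_i$ and then $u=0$. The intermediate state is $x'=x_i'(e_i+O(R^{-\delta}))$, with $x'_i\ge U/C$. Hence the second measurement satisfies $\zeta/x'_i=Ae_i+O(R^{-\delta})$.

Each step raises $W+\|x\|$ to at most $CU^b$, so a small $\delta$ suffices. ∎

In Case U we always begin with Lemma 3 and then restart the clock. If $b=1$, Lemma 2 finishes the reset. We may therefore assume $b>1$ in that case.

**Lemma 4.** If $\varrho<1$, there is a continuous strictly positive vector $v(s)$ on $[0,1]$, equal to $\mathbf 1$ near both endpoints, such that $M_\pi(s)v(s)<v(s)$ for all $\pi$.

**Proof.** We use policy iteration. Fix $s$, and choose $\pi$ to maximize the sum of the entries of $v_\pi=(I-M_\pi)^{-1}\mathbf 1$. Suppose that changing one row of $\pi$ gives $\pi'$ and increases that entry of $M_\pi v_\pi$. Then
$$v_{\pi'}-v_\pi=(I-M_{\pi'})^{-1}(M_{\pi'}-M_\pi)v_\pi$$
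is nonnegative and nonzero, a contradiction. Hence $M_{\pi'}v_\pi\le v_\pi-\mathbf 1$ for all $\pi'$.

The required inequalities are open in $s$ and convex in $v$. Since $M_\pi(0)=M_\pi(1)=0$, a partition of unity gives the result. ∎

### C.1 Case K, and Case U with $b<b_{\rm O}(n)$

In Case K, take $v$ from Lemma 4. For row $j$, put $d=d_j$ and $(a_i)=(v_i(s))_{i\in\mathcal N_j}$. In Case U, take $v=\mathbf 1$ and $d=2n$, and let $(a_i)$ consist of $n$ copies of $1$ and $n$ copies of $1/(bs)$.

Let $\Phi$ be the maximum of $\sum_{l=1}^da_{i_l}s^l$ over all orderings of this list. In both cases,
$$(1-s)\Phi<v_j(1/b_j+\beta_js^d)\qquad(0<s<1).\tag{C.2}$$
In Case K, this is Lemma 4. In Case U with $bs\le1$, the left side is below $1/b$. In Case U with $bs>1$, it equals $(1-s^n)(s+s^n/b)$, and (C.2) reduces to $s-s^{2n}/(1-s^n)<1/b$.

**The schedule.** Choose $0<s_-<s_+<1$ with $s_-<1/b$, $s_+^{2n}>\beta$ and $v(s_\pm)=\mathbf 1$. Let $\eta>0$ be small compared with the gaps in these inequalities and in (C.2) on $[s_-,s_+]$.

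Choose $s_0\le\dots\le s_T$, equal to $s_-$ for $t\le2n+1$ and to $s_+$ for $t\ge T-2n$. Put $\Lambda_t=(s_0\cdots s_{t-1})^{-1}$ and $\xi_{j,t}=\Lambda_tv_j(s_t)$. If the increments of $s_t$ are small enough, then for all indices in range,
$$|\xi_{j,t-l}/\Lambda_t-v_j(s_t)s_t^l|<\eta\qquad(-1\le l\le2n).\tag{C.3}$$
We will steer $z_{j,t}$ to $(1+o(1))\bar z_{j,t}$, where $\bar z_{j,t}=R^{\xi_{j,t+1}/b_j}$. This gives $x_{j,t+1}\approx R^{\xi_{j,t+1}}$ and $\zeta_{j,t}\approx\bar z_{j,t}$.

Let $\psi_\tau$ be the restriction of $x_\tau$ to $\mathcal N_j$ in Case K, and $(x_\tau;\zeta_\tau)$ in Case U. Put $\Psi_t=[\psi_{t-1},\dots,\psi_{t-d}]$.

The exponents of the $d!$ terms of $\det\Psi_t$ are distinct linear forms in the $\xi_{i,\tau}$. In Case U this holds because the possible coefficients $0$, $1/b$, $1$ and $1+1/b$ are distinct. Perturb the $\xi_{i,\tau}$ so that, for each determinant, these forms take distinct values. Keep (C.3) valid, and in Case U keep the perturbation below $\delta/4$.

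**Following the schedule.** For $t\le2n$, apply $u_t=\hat B^{-1}\bar z_t$, with $\hat B=B$ in Case K. The term $Ax_t$ is negligible in every coordinate because $bs_-<1$. So is $(B\hat B^{-1}-I)\bar z_t$, by the bound on the perturbation.

For $2n<t<T$, assume the schedule has been followed so far. One term dominates $\det\Psi_t$, so $\det\Psi_t\approx R^{\Lambda_t(\Phi+O(\eta))}$, evaluated at $s=s_t$.

In Case K, determine the unknown entries in row $j$ of $\hat A$ from the equations $\zeta_{j,t-l}=(\hat Ax_{t-l}+Bu_{t-l})_j$, $1\le l\le d$. Apply $u_t=B^{-1}(\bar z_t-\hat Ax_t)$, and put $c=\Psi_t^{-1}\psi_t$. In Case U, put $c=\Psi_t^{-1}(x_t;\bar z_t)$ and apply $u_t=\sum_lc_lu_{t-l}$. In both cases,
$$z_{j,t}-\bar z_{j,t}=\sum_{l=1}^dc_l(z_{j,t-l}-\zeta_{j,t-l}).$$

Each numerator in Cramer's rule uses $d$ of the lags $0,\dots,d$, so its exponent is at most $\Lambda_t(\Phi/s+O(\eta))$. By (C.1), the exponent of the displayed error is at most
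$$\Lambda_t\big((1-s)\Phi/s-\beta_jv_js^{d-1}+O(\eta)\big).$$
By (C.2), this is smaller than $\xi_{j,t+1}/b_j=\Lambda_t(v_j/(b_js)+O(\eta))$. The induction continues. Rows with $d_j=0$ have no error.

**The final estimate.** An entry of $\Psi_T$ times its cofactor has exponent at most that of $\det\Psi_T$. Thus $\|\Psi_T^{-1}\|$ is at most $R^{o(1)}$ divided by the smallest modulus of an entry.

In Case K, the interpolated $\hat A$ therefore has error $\lesssim R^{-\ell}$, with $\ell=\Lambda_T(s_+^{2n}-O(\eta))$.

In Case U, the entries of $\Psi_T$ have exponents at least $\Lambda_T(s_+^{2n}/b-\eta)$. The measurement errors have exponents at most $-\Lambda_T(\beta s_+^{2n}-\eta)$. Hence $[u_{T-1},\dots,u_{T-2n}]\Psi_T^{-1}$ approximates $[-B^{-1}A,B^{-1}]$ with the same accuracy $R^{-\ell}$. Inverting its second block recovers $\theta$ to that accuracy.

Finally, $x_T\lesssim R^{\Lambda_T(1+\eta)}$ and $s_+^{2n}>\beta$. Lemma 2 completes the reset.

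### C.2 Case U with $b<b_{\rm C}(n)$

Let $m$ attain the maximum defining $b_{\rm C}(n)$, and put $h=\lceil n/m\rceil$. The minimum of $\mu^{m+1}-P\mu^m+b$ over $\mu\ge0$ is $b-P^{m+1}m^m/(m+1)^{m+1}$. We can therefore choose $P>b^{h+1}$ such that
$$\mu^{m+1}-P\mu^m+b>0\qquad(\mu\ge0).\tag{C.4}$$

Split the nodes into $m$ chains of lengths $1\le h_i\le h$, and label them $(i,1),\dots,(i,h_i)$. For $\psi=(x;\tilde u)\in\mathbb R^{n+m}$, define the shift $G^0$ by
$$(G^0\psi)_{(i,1)}=\tilde u_i,\qquad(G^0\psi)_{(i,k+1)}=x_{(i,k)}.$$
With the fixed estimate of Lemma 3, use only inputs of the form $u=\hat B^{-1}(G^0\psi-\hat Ax)$. Then $z=G\psi$ for a constant unknown matrix $G$, and $G-G^0\lesssim R^{-\delta}$.

**Lemma 5.** Let $0<\ell\le\xi$. Suppose the state is $\lesssim R^{\xi'}$ with $\xi'<\xi$, and a matrix $\hat G$ with $\hat G-G\lesssim R^{-\ell}$ is known. For any chain $i$, the controller can choose a block of $h+1$ inputs with the following properties.

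1. The state after the block is $\lesssim R^{b^{h+1}\xi-b\ell}$.
2. For $0\le k\le h_i$, the regressor $\psi_k$ has norm $\approx R^{b^k\xi}$. As $N\to\infty$, its direction tends to the coordinate vector of $\tilde u_i$ if $k=0$, and to that of $x_{(i,k)}$ otherwise.

**Proof.** Put $R_k=R^{b^k\xi}$ and apply $\tilde u_0=R_0e_i$. For $1\le k\le h$ and every chain $i'$, apply
$$\tilde u_{i',k}=\chi_{(i',h+1-k)}R_k/\ln R,$$
where $\chi\in[-1,1]^n$ is chosen below. If the indicated node does not exist, use zero.

Consider two runs with these inputs, bounded matrices, disturbances of norm at most $W$, and initial states $\lesssim R_0$. In both runs, $\psi_k,z_k\lesssim R_k$. Suppose their matrices differ by $\lesssim R^{-a}$ and their initial states by $\lesssim R_0R^{-a}$, where $0<a\le\xi$. Assumption 1 and induction show that their differences satisfy
$$\Delta\psi_k,\ \Delta z_k\lesssim R_kR^{-a}\qquad(0\le k\le h).\tag{C.5}$$

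The *nominal run* has matrix $G^0$, zero initial state and no noise. In it, coordinate $(i',p)$ of $z_h$ is obtained by passing $\tilde u_{i',h+1-p}$ through $p-1$ activations. When $\chi_{(i',p)}=\pm1$, this coordinate has sign $\pm$ and size $\approx R_h$.

The *model run* has matrix $\hat G$, the actual initial state and no noise. By (C.5), it has the same signs on the faces of the cube. The Poincaré–Miranda theorem says that a continuous map from $[-1,1]^n$ to $\mathbb R^n$ with these boundary signs has a zero. Choose the lexicographically smallest $\chi$ for which the model run has $z_h=0$.

Comparing the true and model runs by (C.5) gives $z_h\lesssim R_hR^{-\ell}$, which proves part 1. For part 2, the pulse coordinate of the nominal $\psi_k$ is at least $R_k/C$, and all its other coordinates are $O(R_k/\ln R)$. Apply (C.5) once more. ∎

Run blocks $q=0,1,\dots$ at levels $\xi_q$, visiting the chains cyclically. Take $\xi_0=2$. For $q<m$, use $\hat G=G^0$ and $\ell=\delta$, and set $\xi_{q+1}=P\xi_q$.

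For $q\ge m$, the last $m$ blocks supply $n+m$ regressors whose normalized matrix tends to a permutation matrix. As long as the levels are nondecreasing, solving $\zeta=\hat G\psi$ on these regressors gives accuracy $\ell_q=\xi_{q-m}$. Set
$$\xi_{q+1}=P\xi_q-b\ell_q.\tag{C.6}$$
Since $P>b^{h+1}$, Lemma 5 applies to the next block.

There is a first $Q$ with $\xi_{Q+1}<\xi_Q$. Otherwise $\mu=\limsup\xi_{q+1}/\xi_q\in[1,P]$ would satisfy $\mu\le P-b\mu^{-m}$, contradicting (C.4).

After block $Q$, freeze its estimate and use (C.6) with $\ell_q=\min\{\xi_{Q-m},\xi_q\}$. By induction, $\ell_q/\xi_q\ge\ell_Q/\xi_Q$, so
$$0<\xi_{q+1}/\xi_q\le\xi_{Q+1}/\xi_Q<1.$$
After a fixed number of blocks, $\xi_q<\delta$. Lemma 2, with the estimate of Lemma 3, completes the reset. ∎

## Appendix D. Proof of Theorem 4

Enlarge $\mathcal F_t$ to include $\epsilon_1,\dots,\epsilon_t$. All statements below hold almost surely. We use two standard estimates.

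First, Lemma 1 of Lai and Wei (1982) gives, under Assumption 3 and for adapted regressors,
$$\Big\|\sum_{\tau<t}w_{\tau+1}\phi_\tau^\top V_t^{-1/2}\Big\|^2=O(1+\ln\lambda_{\max}(V_t)).\tag{D.1}$$
Second, let $X_t$ be martingale differences with bounded conditional moments of some order $\nu\in(1,2]$, and let $c_t$ be predictable. Theorem 2.8 of Chen and Guo (1991) gives
$$\sum_{\tau\le t}c_\tau X_\tau=O(\bar c_t\ln(e+\bar c_t)),\qquad\bar c_t=\Big(\sum_{\tau\le t}\|c_\tau\|^\nu\Big)^{1/\nu}.\tag{D.2}$$
In particular, $\sum_{\tau\le t}\|w_\tau\|^2=O(t)$.

**Step 1: polynomial growth.** Since $\kappa\gamma>1$, the conditional Borel–Cantelli lemma gives $w_t=o(t^\kappa)$. Every sufficiently late reset therefore succeeds and is followed by a regular step. Consequently a late reset starts just after a regular step, from a state of size $O(t^{b\kappa})$. By Definition 1, $\phi_t$ grows at most polynomially.

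Take the inner product of (7) with $\bar\theta_t-\theta$. Since all slopes of $f$ are at least $1/L$,
$$\|(\bar\theta_t-\theta)V_t^{1/2}\|\le L\Big\|\Big(\sum_{\tau<t}w_{\tau+1}\phi_\tau^\top-\theta\Big)V_t^{-1/2}\Big\|.$$
Projection onto $\Theta$ at most doubles this error. By (D.1),
$$\|(\hat\theta_t-\theta)V_t^{1/2}\|^2=O(\ln t).\tag{D.3}$$

**Step 2: most steps are accurate.** Put $\Delta_t=(\theta-\hat\theta_t)\phi_t$. Then $\|\Delta_t\|^2\le C(\ln t)\phi_t^\top V_t^{-1}\phi_t$ for large $t$, while
$$\sum_{\tau\le t}\ln(1+\phi_\tau^\top V_\tau^{-1}\phi_\tau)=\ln\det V_{t+1}=O(\ln t).$$
Hence only $O(\ln^2t)$ steps up to time $t$ have $\|\Delta_\tau\|>1$. At a regular step,
$$z_t=r_t+\Delta_t+t^{-\alpha}\hat B_t\epsilon_t.\tag{D.4}$$

Let $I_t$ indicate that step $t-1$ is regular and $\|\Delta_{t-1}\|\le1$. This indicator is predictable. If $I_t=1$, then $x_t-w_t$ is bounded, and step $t$ is regular when $t$ is large. Every late reset is thus preceded by a step with $\|\Delta\|>1$. It follows that $\sum_{\tau\le t}(1-I_\tau)=O(\ln^2t)$.

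**Step 3: excitation.** By (D.2) and Assumption 3,
$$\sum_{\tau<t}I_\tau x_\tau x_\tau^\top\succeq(\sigma-o(1))tI,\qquad\sum_{\tau<t}I_\tau\|\phi_\tau\|^2=O(t).$$
For a unit vector $(p;q)$, put $\Sigma=\sum_{\tau<t}I_\tau(p^\top x_\tau+q^\top u_\tau)^2$. The preceding bounds give
$$\Sigma\ge(\sigma\|p\|^2/2-C\|q\|^2-o(1))t.$$

For a second bound, expand $\Sigma$ in the probing signal. The rest of $\phi_\tau$ is determined before $\epsilon_\tau$, so (D.2) bounds the cross term by $O(t^{1/2-\alpha}\ln t)$. Also, $\sum_{\tau<t} I_\tau\epsilon_\tau\epsilon_\tau^\top=tI+o(t)$. Thus
$$\Sigma\ge(\|q\|^2-o(1))t^{1-2\alpha}.$$
Both bounds are uniform in $(p;q)$. Using the first for small $\|q\|$ and the second otherwise gives $\lambda_{\min}(V_t)\ge t^{1-2\alpha}/C$. With (D.3), this proves the estimation rate.

**Step 4: tracking.** At regular steps, $\Delta_t=O(t^{\kappa+\alpha-1/2}\sqrt{\ln t})\to0$. Hence there are finitely many resets, and eventually $\|\phi_t\|\le C(1+\|w_t\|)$. This proves stability.

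Summation by parts gives $\sum_{\tau\le t}\|\Delta_\tau\|^2=O(t^{2\alpha}\ln t)$. The bound on $J_t$ now follows from (D.4) and the identities
$$x_{t+1}-x^*_{t+1}=f(z_t)-f(r_t),\qquad u_t-u_t^*=B^{-1}\big(z_t-r_t-A(x_t-x^*_t)\big).\qquad∎$$

## Appendix E. Proofs of Lemma 1 and Corollary 1

**Proof of Lemma 1.** Suppose $\sum s^t\|y_t\|<\infty$. Put
$$\eta_T=\sum_{k<T}F_ky_{T-k}+E_T\mathbf 1\ge0,\qquad\Sigma=\sum_Ts^T\lambda\eta_T.$$
All series converge absolutely. Since $\lambda\sum_kF_ks^k\le0$,
$$a/C\le\Sigma\le C\sum_Ts^TE_T.$$
Let $Y_T=\max_{t\le T}\|y_t\|$. We have $\|\eta_T\|\le Cs^{-T}\Sigma$. Since $F_0=I$ and $y_T\ge0$, it follows that $\|y_T\|\le CTY_{T-1}+Cs^{-T}\Sigma$.

Induction gives $\ln(1+Y_T)\le CT^2+\ln(1+\Sigma)$. Therefore $\Sigma\le C(1+\ln(1+\Sigma))$. This bounds $\Sigma$, and hence $a$, by a constant independent of the sequence. ∎

**Proof of (6) and Corollary 1.** Taking $s=n^{-1/n}$ and $s=(2n)^{-1/(2n)}$, respectively, gives
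$$\frac1{b_{\rm K}(n)}\ge1-\frac{\ln n+O(1)}n,\qquad\frac1{b_{\rm O}(n)}\ge1-\frac{\ln n+O(1)}{2n}.$$
In the definition of $b_{\rm C}(n)$, take $m=\lceil n/\ln n\rceil$. The numerator is at least $\ln n-\ln\ln n$, and the denominator is $n(1+O(1/\ln n))$. This proves (6).

The event in Theorem 1 is incompatible with stability. The corollary now follows from Theorems 1, 3 and 4. ∎
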